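# How Large Must a Scenario Embedding Be? Sharp Bounds for Two-Stage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-based scenario generators for two-stage stochastic programs (2SPs) can be trained through a network that averages an $N$-dimensional embedding of $K$ scenarios and predicts the cost of the decision they induce. The guarantee given for this architecture takes $N=\binom{K+p}{p}-1$ for scenarios in $\mathbb R^p$. We ask how small $N$ can be for a given linear 2SP, if the embedding is continuous and the prediction has uniform error $\varepsilon$. For rational programs with complete recourse and bounded right-hand-side uncertainty, the answer depends on one integer $r$, which is at most the number $s$ of first-stage variables. We show that (i) $O(\varepsilon^{-r})$ dimensions suffice for every $K$, and (ii) under an interiority condition, for large $K$ and small $\varepsilon$, the least dimension has order $\varepsilon^{-r}$ when $K\ge\varepsilon^{-2r}$ and order $K$ when $K\le1/\varepsilon$. Simple recourse has $r\le1$, and every value from $1$ to $s$ occurs. For an explicit family the least dimension has order $\min\{Kp,\varepsilon^{-s}\}$, with no gap between the regimes. A single random entry in the technology matrix can force order $K$ even at constant accuracy.

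## 1 Introduction

In a linear 2SP with right-hand-side uncertainty, a decision $y\in\mathcal Y\subset\mathbb R^s$ is taken before an outcome $\omega\in\Omega\subset\mathbb R^p$ is known. Its total cost is

$$g(y,\omega)=h^\top y+Q(y,\omega),\qquad Q(y,\omega)=\min\{q^\top z:\ Cy+Dz=\omega,\ z\ge0\}.$$

**Assumption 1.** The recourse is complete and dual feasible, $\Omega$ is compact, $\mathcal Y$ is a nonempty rational polytope, and $C,D,q$ are rational.

A list of scenarios $X=(\zeta_1,\dots,\zeta_K)$ induces an objective, a solution set and an optimistic task loss:

$$F_X=\sum_{k=1}^K g(\cdot,\zeta_k),\qquad \mathcal Y^*(X)=\operatorname*{argmin}_{\mathcal Y}F_X,\qquad \ell_{\rm opt}(X,\omega)=\min_{y\in\mathcal Y^*(X)}g(y,\omega).$$

Islip, Kwon, Bae and Kim [1] learn to generate $X$ from contextual information. Because $\ell_{\rm opt}$ has uninformative gradients, they replace it by a *Loss-Net*, which encodes each scenario in $\mathbb R^N$, averages the codes and decodes the average. They justify this design by an exact representation with $N=\binom{K+p}{p}-1$. Their generalization bound for task-based training covers the class above, without needing rationality, and contains the error of the Loss-Net as one of its terms.

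The representation uses only the symmetry of $\ell_{\rm opt}$ in the scenarios. It leaves open how large $N$ must be for a particular 2SP, and whether $N$ must grow with $K$ when some error is tolerated.

**A Motivating Example:** A supplier stocks $s$ parts. If each shortfall is reordered separately, the recourse cost is $\sum_i(\omega_i-y_i)_+$. If shortfalls are covered by emergency kits containing one unit of every part, it is $\max_i(\omega_i-y_i)_+$. The two programs have the same decisions and the same uncertainty. Yet with many scenarios, the first needs a latent dimension of order $1/\varepsilon$ and the second needs order $\varepsilon^{-s}$ (Section 5.1).

The general lower bound requires that the problem have an interior optimum for some interior outcome.

**Assumption 2.** (i) $g(y,0)>0$ for all $y\ne0$ in $\mathbb R^s$. (ii) $Cy_0\in\operatorname{int}\Omega$ for some $y_0\in\operatorname{int}\mathcal Y$.

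For a newsvendor, (i) says that overage and underage are both costly.

### Contributions

- We define an integer $r\le s$, the *order* of the recourse. Under Assumption 1, latent dimension $O(\varepsilon^{-r})$ suffices for every $K$ (Theorem 1).
- Under Assumptions 1 and 2, the exponent $r$ is optimal for every individual program, whatever the decoder (Theorem 2). For large $K$ and small $\varepsilon$, this determines the least dimension up to constants when $K\le1/\varepsilon$ or $K\ge\varepsilon^{-2r}$, and without these two restrictions when $r=1$.
- We construct programs for which the least dimension has order $\min\{Kp,\varepsilon^{-s}\}$. For bounded encoders and Lipschitz decoders, the lower bound also holds in mean absolute error on an explicit distribution, up to a logarithm (Theorem 3).
- We show that no bound independent of $K$ extends to random technology matrices (Theorem 4).

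### Structure of the paper

Section 2 reviews earlier work, and Section 3 defines the latent dimension and the order. Section 4 states the general bounds, Section 5 treats three examples, and Section 6 concludes. Proofs are collected in the Online Supplement (OS).

## 2 Related Works

### 2.1 Latent Dimension of Pooling Architectures

The Loss-Net is a Deep Sets model [2], and the bound in [1] comes from Tabaghi and Wang [3]. Injective pooling is possible in dimension $2Kp+1$ [4, 5], which already improves that bound. Conversely, Wagstaff et al. [6] show that dimension $K$ is needed for universal approximation when $p=1$. Syed, Nambiar and Siegel [7] prove lower bounds for $p>1$. Siegel et al. [8] give approximation rates for Hölder classes, and communication lower bounds for Boolean inputs appear in [9].

The lower bounds in [6, 7] concern the hardest symmetric function for each $K$. We fix one optimization problem and vary both $K$ and $\varepsilon$. Table 1 compares the results.

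**Table 1.** Bounds on the latent dimension.

| Work | Target | Bound |
|---|---|---|
| Islip et al. [1] | task loss, exactly | at most $\binom{K+p}{p}-1$ |
| [4, 5] | all symmetric functions, exactly | at most $2Kp+1$ |
| [6, 7] | hardest continuous symmetric function | at least of order $Kp$ |
| This paper | task loss of each program satisfying Assumptions 1–2, to error $\varepsilon$ | order $K$ if $K\le1/\varepsilon$; order $\varepsilon^{-r}$ if $K\ge\varepsilon^{-2r}$ |

### 2.2 Scenario Summaries in Stochastic Programming

Averaged scenario embeddings are also used to predict expected recourse [10, 11]. An averaged embedding is a vector of generalized moments, so our question also concerns moment matching [12]. Hochreiter and Pflug [13] showed that distributions with the same first four moments can lead to different newsvendor decisions. Megow, Stein and Verschae [14] study the power of general linear measurements in a search problem. We are not aware of earlier matching bounds on the number of measurements that determine the solution of a 2SP.

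### 2.3 Techniques

Our stability lemma follows the classical approach of Hoffman [15] and Walkup and Wets [16]. Proximity bounds independent of the number of scenarios are known in stochastic integer programming [17]. The rank estimate is the standard computation of a Hilbert function [18, Ch. 9].

Antipodal arguments for Deep Sets go back to [6]. Differencing a piecewise polynomial to obtain compact support is familiar from box splines [19]. The order is close in spirit to the minimal arity of a piecewise linear function [20]. The mean-error bound is a reduction from the index problem [21].

## 3 Framework

### 3.1 Preliminaries: Polyhedral Form

Under Assumption 1, $\Pi=\{\pi:D^\top\pi\le q\}$ is a nonempty rational polytope. If $\pi_j$ are its vertices and $a_j=h-C^\top\pi_j$, duality gives

$$g(y,\omega)=\max_j\,(a_j^\top y+\pi_j^\top\omega)\qquad\text{on }\mathbb R^s\times\mathbb R^p.$$

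Thus $g$ is positively homogeneous and is $\Lambda$-Lipschitz in $y$, where $\Lambda=\max_j\|a_j\|$. The differences $a_j-a_{j'}$ are rational, and

$$Q(y+z,\omega)=Q(y,\omega-Cz).\tag{1}$$

Norms are Euclidean unless indicated. Constants, including those implied by $O(\cdot)$ and $\asymp$, may depend on the program but not on $K$ or $\varepsilon$.

### 3.2 Latent Dimension

**Definition 1.** For an encoder $\tau:\Omega\to\mathbb R^N$, put $\bar\tau(X)=\frac1K\sum_k\tau(\zeta_k)$. Let $N(K,\varepsilon)$ be the least $N$ for which some continuous $\tau$ and some function $\rho$ satisfy

$$|\rho(\bar\tau(X),\omega)-\ell_{\rm opt}(X,\omega)|\le\varepsilon\qquad\text{for all }X\in\Omega^K,\ \omega\in\Omega.$$

The Loss-Net of [1] passes $\tau(\omega)$ to the decoder in place of $\omega$. Our lower bounds therefore apply to it directly. Our upper bounds apply after appending the $p$ coordinates of the input to $\tau$.

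### 3.3 Order of the Recourse

For $I\subseteq\{1,\dots,s\}$, let $\mathbb Z^I$ and $\mathbb R^I$ denote the integer and real vectors supported on $I$.

**Definition 2.** A nonempty set $I$ is *free* if the functions $Q(y,\cdot):\mathbb R^p\to\mathbb R$, $y\in\mathbb Z^I$, are linearly independent. The *order* $r$ is the largest size of a free set, or $0$ if there is none.

The order measures how many first-stage variables interact in the recourse.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $Q(y,\omega)=\sum_i\phi_i(B_iy,\omega)$ is a finite sum with rational matrices $B_i$ of rank at most $k$, then $r\le k$. In particular, simple recourse has $r\le1$ for every $C$.*

*(b) Assumption 2(i) implies $r\ge1$.*

The proof is in Section OS-4. Section OS-3.3 gives a finite test for whether a set is free.

## 4 Bounds on the Latent Dimension

### 4.1 Stability of the Solution Set

Islip et al. [1] prove that $\ell_{\rm opt}$ is Lipschitz, without controlling how the constant depends on $K$. We need a uniform statement.

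**Lemma 1.** *Under Assumption 1 there is a constant $H$ such that, for every finite family of weights $w_i>0$ and scenarios $\zeta_i,\zeta_i'\in\mathbb R^p$, the sets*

$$\operatorname*{argmin}_{\mathcal Y}\sum_iw_ig(\cdot,\zeta_i)\qquad\text{and}\qquad\operatorname*{argmin}_{\mathcal Y}\sum_iw_ig(\cdot,\zeta_i')$$

*are within Hausdorff distance $H\max_i\|\zeta_i-\zeta_i'\|$.*

The proof is in Section OS-1.

### 4.2 Upper Bound

**Theorem 1.** *Let Assumption 1 hold. Then $N(K,0)\le2Kp+1$, and there is $c_1$ such that*

$$N(K,\varepsilon)\le c_1\varepsilon^{-r}\qquad\text{for all }K\ge1,\ 0<\varepsilon\le1.$$

*The second bound is attained by an encoder that does not depend on $K$. Any two finitely supported distributions on $\Omega$ with the same mean of this encoder have optimal solution sets within Hausdorff distance $\varepsilon$. For each $K$ and $\varepsilon>0$, error $\varepsilon$ can be attained in either dimension with ReLU networks $\tau$ and $\rho$.*

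The bound $2Kp+1$ follows directly from [4]. For the other, Section OS-2 rounds the scenarios to a grid and shows that the resulting cost functions span a space of dimension $O(\varepsilon^{-r})$, although the grid has order $\varepsilon^{-p}$ points.

### 4.3 Lower Bound

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $c_2,\varepsilon_0,K_0>0$ with the following property. Let $K\ge K_0$ and $0\le\varepsilon\le\varepsilon_0$, and let $\tau:\Omega\to\mathbb R^N$ be continuous with*

$$N<c_2\max\Big\{\min(K,\varepsilon^{-1}),\ \min(\sqrt K,\varepsilon^{-r})\Big\}.\tag{2}$$

*Then there are $X,X'\in\Omega^K$ and $\omega\in\Omega$ such that*

$$\bar\tau(X)=\bar\tau(X'),\qquad \mathcal Y^*(X)=\{v\},\qquad\mathcal Y^*(X')=\{u\},\qquad g(v,\omega)-g(u,\omega)>2\varepsilon,$$

*and $u$ minimizes $g(\cdot,\omega)$. Hence $N(K,\varepsilon)$ is at least the right side of (2).*

The proof is in Section OS-3. For the outcome $\omega$, the Loss-Net gives the same score to a list that yields the best decision and to one that does not. No decoder or training procedure can repair this. Both solutions are unique, so the tie-breaking convention is irrelevant.

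**Corollary 1.** *Under Assumptions 1 and 2, for $K\ge K_0$ and $\varepsilon\le\varepsilon_0$,*

$$N(K,\varepsilon)\asymp K\ \text{ if }K\le1/\varepsilon,\qquad N(K,\varepsilon)\asymp\varepsilon^{-r}\ \text{ if }K\ge\varepsilon^{-2r}.$$

*If $r=1$, then $N(K,\varepsilon)\asymp\min\{K,1/\varepsilon\}$ throughout.*

Since $g(v,\omega)-g(u,\omega)\le\Lambda\|v-u\|$, the theorems also give the limit of moment matching for these programs. Over finitely supported distributions, the best $N$ continuous test functions determine the optimal solution set to accuracy of order exactly $N^{-1/r}$ as $N\to\infty$.

## 5 Examples

The proofs for this section are in Section OS-4.

### 5.1 Inventory with Emergency Kits

**Problem Setting:** Let $\mathcal Y=\Omega=[0,1]^s$ and $1\le k\le s$. The first $k$ parts are replenished in kits and the others separately:

$$g(y,\omega)=\frac1{k+1}\sum_{i\le k}y_i+\frac12\sum_{i>k}y_i+\max_{i\le k}(\omega_i-y_i)_++\sum_{i>k}(\omega_i-y_i)_+ .$$

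**Proposition 2.** *This program satisfies Assumptions 1 and 2 and has order $r=k$.*

Every exponent from $1$ to $s$ therefore occurs, with $s$ and $p$ unchanged.

### 5.2 A Family Attaining Both Upper Bounds

**Problem Setting:** Let $\mathcal Y=[-1,1]^s$. Index the coordinates of $\Omega_0=[-1,1]^{4s-2}$ by $\sigma\in\{\pm1\}$ and $e\in\{0,\pm e_2,\dots,\pm e_s\}$, and put

$$g_0(y,\omega)=\max_{\sigma,e}\,(\sigma y_1+e^\top y+\omega_{\sigma,e}).$$

For $m\ge1$, take $\Omega=\Omega_0^m$ and $g(y,\omega)=\frac1m\sum_{l=1}^mg_0(y,\omega^{(l)})$, so that $p=m(4s-2)$. This is a 2SP satisfying Assumptions 1 and 2.

**Theorem 3.** *For this family, with all constants depending only on $s$, the following hold for $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) $N(K,\varepsilon)\asymp\min\{Kp,\varepsilon^{-s}\}$.*

*(b) There is a distribution on $\Omega^K\times\Omega$ with the following property. If $\tau:\Omega\to[-1,1]^N$, if $\rho$ is $L$-Lipschitz in its first argument for the maximum norm, and if $\mathbb E|\rho(\bar\tau(X),\omega)-\ell_{\rm opt}(X,\omega)|\le\varepsilon$, then*

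$$N\log(1+L/\varepsilon)\ge c\min\{Kp,\varepsilon^{-s}\}.$$

Part (b) uses the mean absolute error, which is how Loss-Net error enters the generalization bound of [1].

### 5.3 A Random Technology Matrix

**Problem Setting:** Let $\mathcal Y=\Omega=[-1,1]^2$ and $g(y,\omega)=|y_2-\omega_1y_1-\omega_2|$. The recourse is simple, but one entry of $C$ is random. We use Definition 1 unchanged.

**Theorem 4.** *For this program, $\lfloor(K-1)/2\rfloor\le N(K,\varepsilon)\le4K+1$ for all $K\ge3$ and $0\le\varepsilon<1$.*

The costs lie in $[0,3]$, so even a coarse approximation needs a dimension proportional to $K$.

## 6 Conclusion

For rational linear 2SPs with right-hand-side uncertainty, the latent dimension needed at fixed accuracy stops growing with the number of scenarios. Under an interiority condition, its limiting size has order $\varepsilon^{-r}$, where $r$ is determined by the recourse.

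Three questions remain. For a general program with $r\ge2$, our bounds do not match when $1/\varepsilon\ll K\ll\varepsilon^{-2r}$. Assumption 2 excludes programs with deterministic right-hand-side rows, for which $r$ is only shown to be an upper bound on the exponent. Finally, we bound the pooled dimension but not the size of the hidden layers.

---

# Online Supplement (OS)

## OS-1 Proof of Lemma 1

We use Hoffman's bound [15]: for each matrix $E$ there is $H_E$ such that any two nonempty sets $\{Ey\le f\}$ and $\{Ey\le f'\}$ are within Hausdorff distance $H_E\|f-f'\|_\infty$.

Write $\mathcal Y=\{y:Ay\ge b\}$ and $\zeta_i(x)=(1-x)\zeta_i+x\zeta_i'$ for $x\in[0,1]$. Consider

$$\min_{y,t}\ \sum_iw_it_i\quad\text{s.t.}\quad t_i\ge a_j^\top y+\pi_j^\top\zeta_i(x)\ \ \forall i,j,\qquad Ay\ge b,$$

with nonnegative dual variables $\lambda_{ij}$ and $\mu_l$. The dual polyhedron is pointed and independent of $x$, and the dual objective is affine in $x$. Hence $[0,1]$ splits into finitely many closed intervals, on each of which one dual vertex $(\lambda,\mu)$ is optimal.

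Fix such an interval. By complementary slackness, $y$ is optimal exactly when $Ay\ge b$, the rows with $\mu_l>0$ are tight, and

$$(a_{j'}-a_j)^\top y\le\min_{i:\lambda_{ij}>0}(\pi_j-\pi_{j'})^\top\zeta_i(x)$$

for all $j'$ and all $j$ such that some $\lambda_{ij}>0$.

The matrix of this system is a row submatrix of one fixed matrix, whose rows are $\pm A_l$ and $(a_{j'}-a_j)^\top$. Each right-hand side is Lipschitz in $x$ with constant $\operatorname{diam}(\Pi)\max_i\|\zeta_i-\zeta_i'\|$. Apply Hoffman's bound with the largest constant among these submatrices, and sum over the intervals. ∎

## OS-2 Proof of Theorem 1

### OS-2.1 Growth of the Rank

**Lemma 2.** *The functions $Q(y,\cdot)$ with $y\in\mathbb Z^s_{\ge0}$ and $\|y\|_1\le n$ span a space of dimension $O(n^r)$.*

*Proof.* This is trivial if $r=s$. Otherwise, each $I$ of size $r+1$ admits a nontrivial relation $\sum_y\beta_yQ(y,\cdot)=0$ supported in $\mathbb Z^I$. By (1), translates of relations are relations, so we may assume its support is nonnegative.

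Order $\mathbb Z^s_{\ge0}$ by $\|\cdot\|_1$ and then lexicographically. This order is translation invariant. Let $u_I$ be the last vector in the support of the relation for $I$. If $y\ge u_I$ componentwise, translating by $y-u_I$ expresses $Q(y,\cdot)$ through earlier functions.

The span is therefore generated by those $y$ that dominate no $u_I$. Such a $y$ has at most $r$ coordinates of size $\max_I\|u_I\|_\infty$ or more. There are $O(n^r)$ such vectors with $\|y\|_1\le n$. ∎

### OS-2.2 The Encoder

Take an integer $n=O(1/\varepsilon)$ with $2(\Lambda+1)H\sqrt p/n\le\varepsilon$. Let $V$ be the span of the functions $g(\cdot,\nu)$, $\nu\in n^{-1}\mathbb Z^p$, restricted to $\mathcal Y$. We claim that $\dim V=O(n^r)$.

By rationality, there is a fixed finite set of nonzero integer vectors $f$ such that the constraints defining $\mathcal Y$, and all kinks of all these functions, lie on hyperplanes $f^\top y\in n^{-1}\mathbb Z$. These hyperplanes cut $\mathcal Y$ into polytopes on which every member of $V$ is affine. By Cramer's rule, the vertices of these polytopes lie in

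$$G=\mathcal Y\cap(n\Delta)^{-1}\mathbb Z^s$$

for an integer $\Delta$ independent of $n$. A member of $V$ is thus determined by its values on $G$, so

$$\dim V\le\operatorname{rank}\,[g(y,\nu)]_{y\in G,\ \nu}\le1+\dim\operatorname{span}\{Q(y,\cdot):y\in G\}.$$

By homogeneity and (1), the last dimension is unchanged when $G$ is scaled by $n\Delta$ and translated by an integer vector into $\mathbb Z^s_{\ge0}$. Lemma 2 proves the claim.

Let $\varphi_\nu$ be the multilinear hat functions of the grid $n^{-1}\mathbb Z^p$. They form a continuous partition of unity, and $\varphi_\nu(\zeta)>0$ implies $\|\nu-\zeta\|\le\sqrt p/n$. Define $\tau(\zeta)$ to be the coordinate vector of $\sum_\nu\varphi_\nu(\zeta)g(\cdot,\nu)$ in a basis of $V$. This encoder is continuous and independent of $K$.

For a distribution with weights $w_k$ on scenarios $\zeta_k$, the mean of $\tau$ determines the function

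$$\hat F=\sum_{k,\nu}w_k\varphi_\nu(\zeta_k)\,g(\cdot,\nu).$$

Replacing $g(\cdot,\nu)$ by $g(\cdot,\zeta_k)$ in each term gives the true objective. By Lemma 1, the two solution sets are within Hausdorff distance $H\sqrt p/n\le\varepsilon/2$. This proves the statement about distributions.

The decoder

$$\rho_0(\bar\tau(X),\omega)=\min\{g(y,\omega):y\in\operatorname{argmin}_{\mathcal Y}\hat F\}$$

has error at most $\Lambda H\sqrt p/n\le\varepsilon/2$. Hence $N(K,\varepsilon)\le c_1\varepsilon^{-r}$.

### OS-2.3 Exact Representation and Networks

By [4, Theorem 3.3], there is an analytic $\tau:\mathbb R^p\to\mathbb R^{2Kp+1}$ for which $\bar\tau$ is injective on multisets of size $K$. Since $\ell_{\rm opt}$ is symmetric in the scenarios, some decoder $\rho_0$ is then exact.

Take either encoder, fix $K$ and $\varepsilon>0$, and put $\Theta(X,\omega)=(\bar\tau(X),\omega)$. By Lemma 1, $\ell_{\rm opt}$ is continuous on the compact set $\Omega^{K+1}$. For each $z$ in the image of $\Theta$, the set where $|\ell_{\rm opt}-\rho_0(z)|\ge\varepsilon$ is compact, and its image misses $z$. So $z$ has a neighborhood on whose preimage $|\ell_{\rm opt}-\rho_0(z)|<\varepsilon$.

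Average the values $\rho_0(z)$ using a partition of unity subordinate to a finite subcover, and extend the result continuously to the whole space. This gives a continuous decoder with maximum error strictly below $\varepsilon$. Approximating $\tau$ and the decoder uniformly on compact sets by ReLU networks preserves that inequality. ∎

## OS-3 Proof of Theorem 2

Translate $y$ by $-y_0$ and $\omega$ by $-Cy_0$. By (1), this changes $g$ only by a constant, which we drop. Now $\mathcal Y$ and $\Omega$ contain neighborhoods of the origin. Rationality of $\mathcal Y$ is not used in this section. Put

$$\gamma(y)=g(y,0)=\max_ja_j^\top y,\qquad Z=\operatorname{conv}\{a_j\}.$$

Assumption 2(i) says that $0\in\operatorname{int}Z$. By (1),

$$g(y,Cz)=h^\top z+\gamma(y-z).\tag{3}$$

Let $\mathcal W$ be the set of unit outer facet normals of $Z$, which spans $\mathbb R^s$. Put

$$\Gamma_w=\gamma(w)+\gamma(-w),\qquad\gamma_0=\min_{w\in\mathcal W}\gamma(w)>0.$$

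Subdifferentials are taken on $\mathbb R^s$.

### OS-3.1 Completing a List of Scenarios

The first lemma turns a small difference in slope into a difference between decisions.

**Lemma 3.** *There are $\alpha,\theta,K_0>0$ such that $z\in\mathcal Y$ and $Cz\in\Omega$ whenever $\|z\|\le2\alpha$, and the following holds. Suppose*

$$K\ge K_0,\quad K_1\le\theta K,\quad w\in\mathcal W,\quad\|u\|\le\alpha,\quad0<\eta\le\alpha,\quad|\sigma|\le\Lambda K_1,$$

*and put $v=u+\eta w$. Then there is $W\in\Omega^{K-K_1}$ such that, for every $X\in\Omega^{K_1}$:*

- *if some $\xi\in\partial F_X(v)$ has $\xi^\top w<\sigma-\Gamma_w/2$, then $\mathcal Y^*(X,W)=\{v\}$;*
- *if some $\xi\in\partial F_X(u)$ has $\xi^\top w>\sigma+\Gamma_w/2$, then $\mathcal Y^*(X,W)=\{u\}$.*

*Proof.* As $\mathcal W$ is finite, we may fix $w$. Let $Z_w$ be the corresponding facet. Choose $a^+$ in its relative interior, and choose $a^-\in Z$ minimizing $a^\top w$. Then $(a^+-a^-)^\top w=\Gamma_w$.

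For small $\kappa>0$, the open half-balls $U^\pm=\{x:\|x\|<\kappa,\ \pm x^\top w>0\}$ satisfy

$$U^-\subseteq Z-a^+,\qquad U^+\subseteq(Z_w-a^+)+(Z-a^-).\tag{4}$$

The first inclusion holds because $Z$ agrees with a half-space near $a^+$. For the second, write $x=t(a^+-a^-)+x'$ with $t=x^\top w/\Gamma_w$ and $x'\perp w$.

For each vertex $a$ of $Z$, fix a short vector $d_a$ in the interior of its normal cone. For small $\alpha$, the vector $d_a+\eta w$ lies in that cone and $C(u-d_a)\in\Omega$. By (3), $a$ is then a subgradient of $g(\cdot,C(u-d_a))$ at both $u$ and $v$.

Let $J=\lfloor\lambda K\rfloor$ and $K_2=K-K_1-4J$. Take $\theta\le1/4$ and a constant $\lambda\le1/16$, so that $K_2\ge K/2$. If $\lambda$ is small enough, then $-2J(a^++a^-)/K_2\in Z$. Write this point as a convex combination of vertices, and round $K_2$ times the coefficients to integers with sum $K_2$. This gives vertices $a^{(1)},\dots,a^{(K_2)}$ with

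$$b_0=2J(a^++a^-)+\sum_la^{(l)},\qquad\|b_0\|=O(1).$$

Choose an integer $i$ such that $b=b_0+i(a^+-a^-)$ satisfies $|b^\top w+\sigma|\le\Gamma_w/2$. Every subgradient $\xi$ of $F_X$ has norm at most $\Lambda K_1$. Hence $|i|$ and $\|\xi+b\|$ are $O(\theta K+1)$. For small $\theta$ and large $K_0$,

$$|i|\le J,\qquad\|\xi+b\|<J\kappa.$$

Let $W$ consist of $2J+i$ copies of $Cu$, $2J-i$ copies of $Cv$, and the $K_2$ scenarios $C(u-d_{a^{(l)}})$. We have $\partial\gamma(0)=Z$, $\partial\gamma(v-u)=Z_w$ and $a^-\in\partial\gamma(u-v)$. The sets $Z_w-a^+$ and $Z-a^\pm$ are convex and contain $0$, and $2J\pm i\ge J$. So (3) and (4) give

$$\partial F_W(v)\supseteq b+JU^+,\qquad\partial F_W(u)\supseteq b+JU^-.$$

In the first case of the lemma, $(\xi+b)^\top w<0$, so $0$ lies in the open set $\xi+b+JU^+$. Thus $0\in\operatorname{int}\partial(F_X+F_W)(v)$, and $v$ is the unique minimizer. In the second case, $0\in\xi+b+JU^-$, and the same conclusion holds for $u$. ∎

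We use the Borsuk–Ulam theorem in this form: if $N<M$, every continuous map from the boundary of $[-1,1]^M$ to $\mathbb R^N$ takes equal values at some pair $t,-t$.

**Lemma 4.** *Let $K\ge K_0$ and $K_1\le\theta K$, and let $X(t)\in\Omega^{K_1}$ depend continuously on $t\in[-1,1]^M$. Fix $\eta\le\alpha$ with $\eta\gamma_0>2\varepsilon$. Suppose that for each $t$ with $\|t\|_\infty=1$, after possibly replacing $t$ by $-t$, there are $w\in\mathcal W$ and $\|u\|\le\alpha$ with*

$$\xi\in\partial F_{X(t)}(u+\eta w),\qquad\xi'\in\partial F_{X(-t)}(u),\qquad(\xi'-\xi)^\top w>\Gamma_w.\tag{5}$$

*Then the conclusion of Theorem 2 holds for every continuous encoder with $N<M$.*

*Proof.* Choose a boundary point $t$ for which $X(t)$ and $X(-t)$ have the same sum of codes. Apply Lemma 3 with $\sigma=(\xi+\xi')^\top w/2$. The lists $(X(t),W)$ and $(X(-t),W)$ have the same pooled vector, and their unique solutions are $v=u+\eta w$ and $u$.

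For $\omega=Cu$, equation (3) shows that $u$ is optimal and that $g(v,\omega)-g(u,\omega)=\eta\gamma(w)>2\varepsilon$. ∎

### OS-3.2 The Bound $\min(K,\varepsilon^{-1})$

Fix $w\in\mathcal W$ and put $\delta=\alpha/(3M+1)$. Let $X(t)$ contain two copies of $(3i+t_i)\delta\,Cw$ for each $i=1,\dots,M$. Along the line $y=xw$, the cost of this scenario has a single kink, at $x=(3i+t_i)\delta$, where its slope rises by $\Gamma_w$.

Suppose $t_i=1$. On the interval $(3i-1)\delta<x<(3i+1)\delta$, both $F_{X(t)}$ and $F_{X(-t)}$ are affine, and the slope of the second exceeds that of the first by $2\Gamma_w$. Hence (5) holds with $u=(3i-\frac12)\delta w$ and $\eta=\delta$.

Lemma 4 applies when $2M\le\theta K$ and $\delta\gamma_0>2\varepsilon$. For large $K$ and small $\varepsilon$, this allows $M\asymp\min(K,\varepsilon^{-1})$.

### OS-3.3 A Localized Difference of Costs

**Lemma 5.** *If $I$ is free, there are lists $B^+,B^-$ of rational points of $\mathbb R^p$, of equal length, such that $\psi=F_{B^+}-F_{B^-}$ satisfies $\psi(0)\ne0$ and its restriction to $\mathbb R^I$ has compact support.*

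*Proof.* Restrict the rational linear forms $a_j-a_{j'}$ to $\mathbb R^I$. For each subfamily that fails to span the dual of $\mathbb R^I$, including the empty one, choose a nonzero $d\in\mathbb Z^I$ on which it vanishes. Let $\mathcal V$ be the finite set of chosen vectors. With $\nabla_df(y)=f(y+d)-f(y)$, put

$$\mathcal Df(y)=\Big(\prod_{d\in\mathcal V}\nabla_d^2\Big)f(y)=\sum_{z\in\mathbb Z^I}\beta_zf(y+z).$$

The $\beta_z$ are integers with sum zero. They are not all zero, since they are the coefficients of a product of nonzero Laurent polynomials. As $I$ is free and $Q$ is continuous, $\sum_z\beta_zQ(z,\omega_0)\ne0$ for some rational $\omega_0$.

Let $B^\pm$ contain $\omega_0-Cz$ with multiplicity $(\pm\beta_z)_+$. By (1), $\psi=\mathcal DQ(\cdot,\omega_0)$, so $\psi(0)\neq0$.

On $\mathbb R^I$, the function $f=Q(\cdot,\omega_0)$ is a maximum of finitely many affine functions. Consider the hyperplanes on which two of them agree, and put $R_0=2\sum_{d\in\mathcal V}\|d\|$. If the hyperplanes meeting the closed ball of radius $R_0$ about $y$ have spanning normals, then $y$ lies in one of finitely many bounded parallelepipeds.

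For every other $y$, some $d\in\mathcal V$ is parallel to all hyperplanes meeting the ball. Then $f$ is affine on each segment of the ball parallel to $d$. So $\nabla_d^2f$ vanishes at every point where the remaining factors of $\mathcal D$ evaluate it, and $\psi(y)=0$. ∎

The construction also gives a finite test: $I$ is free if and only if the piecewise linear function $\sum_z\beta_zQ(z,\cdot)$ is not identically zero. Indeed, if it is nonzero, then $\psi$ is a nonzero finitely supported function on $\mathbb Z^I$. A relation among the $Q(y,\cdot)$ would then make a product of two nonzero Laurent polynomials vanish.

### OS-3.4 The Bound $\min(\sqrt K,\varepsilon^{-r})$

We first work in $\mathbb R^s\times\mathbb R^p$ and rescale at the end. By Proposition 1(b), there is a free set $I$ of size $r\ge1$. Let $B^\pm$ be the lists from Lemma 5, each of length $m$. Choose an integer $L$ such that $\psi(y)=0$ for $y\in\mathbb R^I$ with $\|y\|_\infty\ge L/2$.

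**A fixed cell structure.** Choose an integer $m_1$ such that $m_1^{-1}\mathbb Z^p$ contains $B^\pm$ and $C\mathbb Z^s$. Call its points *lattice scenarios*. For a suitable integer $m_2$, the cost of every lattice scenario is affine on each cell of the arrangement

$$f^\top y\in m_2^{-1}\mathbb Z,$$

where $f$ ranges over the nonzero vectors $a_j-a_{j'}$ and the coordinate vectors. This arrangement is periodic and has bounded cells, so it has finitely many cells up to translation. Each full-dimensional cell therefore contains a ball of radius $2\eta_0$, for a constant $\eta_0>0$.

**The family of lists.** Let $z_1,\dots,z_M$ be the $M=n^r$ points of $\mathbb Z^I$ whose coordinates in $I$ lie in $\{L,2L,\dots,nL\}$. Put $B_i^\pm=B^\pm+Cz_i$. By (1),

$$F_{B_i^+}-F_{B_i^-}=\psi(\cdot-z_i).$$

Let $R$ be an integer to be chosen. For each $i$, the list $X(t)$ contains $R$ blocks. Block $l\in\{1,\dots,R\}$ is the entrywise combination

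$$(1-\lambda)B_i^-+\lambda B_i^+,\qquad\lambda=\min\{1,\ (R(1+t_i)/2-l+1)_+\}.$$

This list is continuous in $t$ and has length $mRM$. For each $i$, at most one block has $0<\lambda<1$. Replace each such block by $B_i^-$ to obtain a list $\hat X(t)$ of lattice scenarios.

The two lists differ in at most $mM$ entries. In the interior of any cell, every subgradient of $F_{X(t)}$ is therefore within $2\Lambda mM$ of the gradient of $F_{\hat X(t)}$.

**A difference in slope.** Suppose $|t_i|=1$. Then

$$\Psi:=F_{\hat X(-t)}-F_{\hat X(t)}=\sum_{l=1}^Mk_l\,\psi(\cdot-z_l),\qquad|k_i|=R.$$

Let $e$ be a coordinate vector with index in $I$. By the choice of $L$,

$$|\Psi(z_i)|=R|\psi(0)|,\qquad\Psi(z_i+Le/2)=0.$$

Some closed full-dimensional cell meeting the segment between these points thus has $\|\nabla\Psi\|\ge2R|\psi(0)|/L$. Since $\mathcal W$ spans $\mathbb R^s$, there is $w\in\mathcal W$ with $|\nabla\Psi^\top w|\ge c_0R$ on that cell, where $c_0>0$ is a constant. Replacing $t$ by $-t$ if necessary, we may assume that $\nabla\Psi^\top w$ is positive.

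Let $u$ be the center of a ball of radius $2\eta_0$ in the cell. For any $\xi\in\partial F_{X(t)}(u+\eta_0w)$ and $\xi'\in\partial F_{X(-t)}(u)$,

$$(\xi'-\xi)^\top w\ge c_0R-4\Lambda mM.$$

Taking $R=c_3M$ for a large integer constant $c_3$ gives (5).

**Rescaling.** All scenarios and all points $u$ above have norm $O(n)$. Multiply them, and the step $\eta_0$, by $c_4/n$ for a small constant $c_4$. The scenarios then lie in $\Omega$, and both $\|u\|$ and $\eta=c_4\eta_0/n$ are at most $\alpha$. Subgradients are unchanged, by homogeneity.

Lemma 4 now applies with $M=n^r$ whenever

$$mc_3n^{2r}\le\theta K\qquad\text{and}\qquad c_4\eta_0\gamma_0/n>2\varepsilon.$$

For large $K$ and small $\varepsilon$, this allows $M\asymp\min(\sqrt K,\varepsilon^{-r})$. Together with Section OS-3.2, this proves Theorem 2. ∎

## OS-4 Proofs for the Order and the Examples

### OS-4.1 Proof of Proposition 1

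(a) If $|I|>k$, choose nonzero $d_i\in\mathbb Z^I\cap\ker B_i$. The nonzero operator $\prod_i\nabla_{d_i}$ annihilates $Q(\cdot,\omega)$ for every $\omega$, so $I$ is not free. Simple recourse is a sum of functions of the individual coordinates of $\omega-Cy$, so $k=1$ applies.

(b) For $l\in\mathbb Z$, the function $x\mapsto Q(le_1,xCe_1)$ has exactly one kink. It is at $x=l$, where the slope rises by $g(e_1,0)+g(-e_1,0)>0$. These functions are linearly independent, so $\{1\}$ is free. ∎

### OS-4.2 Proof of Proposition 2

Here $C$ is the identity and

$$\Pi=\operatorname{conv}\{0,e_1,\dots,e_k\}\times[0,1]^{s-k}.$$

The cost vector $h$ lies in the interior of $\Pi$, so both assumptions hold. Proposition 1(a) gives $r\le k$.

Suppose $\sum_y\beta_yQ(y,\cdot)=0$ is a relation over $y\in\mathbb Z^{\{1,\dots,k\}}$. Take the right derivative in $\omega$ along $e_1+\dots+e_k$. Comparing only the first $k$ coordinates, we obtain

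$$\sum_y\beta_y\big(1-\mathbf 1\{y_i>\omega_i\text{ for all }i\le k\}\big)=0\qquad\text{for all }\omega.$$

Large $\omega$ gives $\sum_y\beta_y=0$. If the support of $\beta$ were nonempty, it would have a componentwise maximal element $y^*$. Setting $\omega_i=y_i^*-\frac12$ would give $\beta_{y^*}=0$, a contradiction. Hence $\{1,\dots,k\}$ is free. ∎

### OS-4.3 Proof of Theorem 3

Call $g_0$ the base program. Its recourse is the largest coordinate of $\omega-Cy$, where $C$ has rows $-(\sigma e_1+e)^\top$, and $h=0$. Writing $y=(y_1,y')$, we have $\gamma(y)=|y_1|+\|y'\|_\infty$, with the last term absent if $s=1$. So $w=e_1$ is a facet normal of $Z$, and $\Gamma_w=2$.

A list of $K$ scenarios for $g$ has the same solution set as the corresponding list of $Km$ base scenarios.

**Upper bound.** Average the base encoder of Theorem 1 over the $m$ blocks. Its pooled vector determines the solution set to accuracy $\varepsilon/\Lambda$ in dimension $O(\varepsilon^{-s})$, and hence determines the loss to accuracy $\varepsilon$. The bound $2Kp+1$ also applies.

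**Construction.** Let $\delta=c/n$, with $c>0$ small in terms of $s$. Select $M\le n^s$ points $z=(z_1,z')$ of the grid $3\delta\{1,\dots,n\}^s$. For $t\in[-1,1]$, put

$$V_t(y')=\max\{(1+t)\delta,\ \|y'-z'\|_\infty\}.$$

Expanding the maxima shows that there is $\zeta_z(t)\in\Omega_0$, affine in $t$, with

$$g_0(y,\zeta_z(t))=\max\{y_1-z_1+V_{-t}(y'),\ z_1-y_1+V_t(y')\}.$$

For fixed $y'$, this function of $y_1$ has slopes $\pm1$ and a kink at $z_1+(V_t-V_{-t})/2$. The kink is at $z_1+t\delta$ if $y'=z'$. It is at $z_1$ if $y'$ is any other point of the grid $3\delta\{1,\dots,n\}^{s-1}$.

For $t\in[-1,1]^M$, let $X(t)$ contain two copies of each $\zeta_z(t_z)$. Pad it with zero scenarios to a length $K_1\le2M+m$ divisible by $m$.

Consider the segment $\{(y_1,z'):z_1<y_1<z_1+\delta\}$. On it, all entries other than the two copies of $\zeta_z(t_z)$ contribute a constant slope $\sigma_z$ that does not depend on $t$. If $|t_z|=1$, the total slope is $\sigma_z-2t_z$.

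Put $u_z=z+\delta e_1/4$ and $v_z=u_z+\delta e_1/2$. Choose

$$n=\lfloor c/(32\varepsilon)\rfloor,\qquad M=\min\{n^s,\lfloor\theta Km/4\rfloor\}\asymp\min\{\varepsilon^{-s},Kp\}.$$

For large $K$ we have $K_1\le\theta Km$. Apply Lemma 3 to the base program with $Km$ scenarios and $\sigma=\sigma_z$. It gives a list $W_z$, independent of $t$, such that the unique solution of $(X(t),W_z)$ is $v_z$ if $t_z=1$ and $u_z$ if $t_z=-1$.

Group $X(t)$ and $W_z$ separately into blocks of $m$, and put $\omega_z=(Cu_z,\dots,Cu_z)$. Then

$$\ell_{\rm opt}\big((X(t),W_z),\omega_z\big)=\begin{cases}\delta/2&\text{if }t_z=1,\\0&\text{if }t_z=-1,\end{cases}\qquad\text{and}\qquad\delta/2\ge16\varepsilon.\tag{6}$$

**Part (a).** If $N<M$, the Borsuk–Ulam theorem gives a boundary point $t$ for which the grouped lists $X(t)$ and $X(-t)$ have equal code sums. Choose $z$ with $|t_z|=1$ and append $W_z$. By (6), no decoder has error at most $\varepsilon$.

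**Part (b).** Draw $t$ uniformly from $\{\pm1\}^M$, draw $z$ independently and uniformly, and use the input in (6). The contribution of $X(t)$ to the pooled vector lies in $[-1,1]^N$. Round it to within $\varepsilon/L$ in the maximum norm. The result is a message $S(t)$ taking at most $(1+L/\varepsilon)^N$ values.

From $S(t)$ and $z$, we can estimate the loss with mean error at most $2\varepsilon$. By (6) and Markov's inequality, thresholding this estimate at $\delta/4$ recovers $t_z$ with error probability at most $1/4$.

Let $H_2$ be the binary entropy, and write $\mathrm I$ for mutual information. Independence of the bits, Fano's inequality and concavity of $H_2$ give

$$N\log_2(1+L/\varepsilon)\ge\sum_z\mathrm I(t_z;S)\ge M\big(1-H_2(1/4)\big).\qquad∎$$

### OS-4.4 Proof of Theorem 4

The upper bound follows from the injective encoder of [4] with $p=2$.

For the lower bound, put $M=\lfloor(K-1)/2\rfloor$ and $\delta=1/(4M)$. Let $X(t)$ consist of the scenarios $(t_i\delta,(4i-2)\delta)$, $i=1,\dots,M$.

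For $k=0,\dots,M$, none of their kinks meets the segment $\{y_2=4k\delta,\ |y_1|\le1\}$. On this segment, $F_{X(t)}$ is affine with slope

$$\sigma_k(t)=\delta\Big(\sum_{i>k}t_i-\sum_{i\le k}t_i\Big).$$

Since $\sigma_{k-1}(t)-\sigma_k(t)=2\delta t_k$, every $t\ne0$ has some $\sigma_k(t)\neq0$.

If $N<M$, the Borsuk–Ulam theorem gives $t\ne0$ such that $X(t)$ and $X(-t)$ have equal code sums. Choose $k$ with $\sigma_k(t)\ne0$, and append $K-M>M$ copies of $(0,4k\delta)$ to both lists.

The functions $F_{X(\pm t)}$ are $M$-Lipschitz in $y_2$, so every minimizer has $y_2=4k\delta$. Because $\sigma_k(-t)=-\sigma_k(t)$, the two unique solutions are $(1,4k\delta)$ and $(-1,4k\delta)$, in some order. At $\omega=(1,4k\delta-1)\in\Omega$, their costs are $0$ and $2$. Every decoder therefore errs by at least $1$ on one of the two lists. ∎
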